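# THE POWER LIMIT OF FINITE DATA MASKS IN DIRECTIONAL FALSE DISCOVERY RATE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ZDIRECT algorithm declares the signs of independent normal means with exact directional false discovery rate (dFDR) control. It hides each z-value in a pair of candidates and tries to imitate the Bayes optimal procedure. We determine how far this approach can go. Consider any mask leaving at most $k$ candidates, and any stopping rule that reads only the still-masked observations and is valid for every unmasking strategy. For means drawn independently from any fixed prior, we find the supremum of the asymptotic power of these procedures. It is obtained by replacing the local false sign rate in the dFDR constraint with an upper bound, which for $k=2$ is the Chernoff bound. If the prior has a density component bounded below near zero, and the optimal procedure cannot afford to declare every sign, then no finite $k$ gives the optimal power. For bounded, positive, continuous densities with Gaussian-type or heavier tails, with or without an atom at zero, the loss is $(C+o(1))/\sqrt k$, and we identify $C$.

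## 1. Introduction

Suppose we observe independent z-values $z_i\sim N(\mu_i,1)$, $i=1,\dots,m$, and wish to declare the signs of as many means as possible. Write $d_i\in\{-1,0,1\}$ for the decision on $\mu_i$ and $\mathcal R=\{i:d_i\ne0\}$ for the set of discoveries. Error and power are measured by

$$dFDR=\mathbb E\left[\frac{\sum_{i\in\mathcal R}\mathbf 1(d_i\mu_i\le0)}{|\mathcal R|\vee1}\right],\qquad ETD=\mathbb E\Big[\sum_{i\in\mathcal R}\mathbf 1(d_i\mu_i>0)\Big].$$

Benjamini and Yekutieli (2005) control the dFDR by attaching signs to the Benjamini–Hochberg rejections. When the means come from a known prior, Leung (2022) shows that the optimal discovery procedure (ODP) ranks them by the local false sign rates of Stephens (2017); see Heller and Rosset (2021) for point nulls. To imitate the ODP while keeping a frequentist guarantee, Leung proposes ZDIRECT, which builds on the data masking of Lei and Fithian (2018). Leung and Tran (2024) extend it to monotone likelihood ratio families. In their simulations with dense effects, it remains well behind an oracle that uses the true local false sign rates.

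One could hope to close this gap with a better working model, a better mask or a better dFDR estimate. We optimize over all three at once, within the class described in the abstract, and find the exact limit (Theorem 3.1). It can be severe. For standard normal means and level $0.1$, the ODP makes about $0.36m$ true discoveries, while two-candidate masks allow about $0.106m$ (Section 4). The limit applies even to an analyst who knows the prior. It rises when *more* is hidden, at the slow rates given in Theorem 3.2 and Proposition 3.3.

More general masks have been designed by Lei et al. (2021), Duan et al. (2020) and Chao and Fithian (2021). The last of these finds the best unmasking order for a given mask and error estimate, and Spector and Fithian (2022) study the corresponding question for knockoffs. Chakraborty et al. (2026) compute the power of particular splitting and augmentation schemes for point nulls, where the cost of augmentation can be made to vanish. We know of no earlier bound that holds across all masks of a given size and all such stopping rules.

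Section 2 defines the procedures and the benchmark. Section 3 states the results, Section 4 works out an example, and Section 5 discusses their scope. The theorems are proved in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\chi(\mu)=\mathbf 1(\mu\le0)$, with $\phi$ and $\Phi$ the standard normal density and distribution function, and $0/0=0$. An *exponential sum with $j$ terms* is $\sum_{l=1}^j a_le^{s_l\mu}$, with real coefficients and distinct real exponents. By Rolle's theorem, a nonzero one has at most $j-1$ real zeros, counted with multiplicity.

## 2. Masking procedures and the optimal benchmark

A *mask* is a possibly randomized map from $z$ to a masked value $y$ in a standard Borel space, applied independently to each $z_i$. It has *size $k$* if, when $z\sim N(0,1)$, the law $p_y$ of $z$ given $y$ has a support $Z(y)$ of at most $k$ points. For a general mean,

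$$P_\mu(z=x\mid y)\propto p_y(x)e^{\mu x},\qquad x\in Z(y).\tag{2.1}$$

A *stopping rule* maps each finite list of pairs $(z_i,y_i)$ either to "continue" or to decisions $d_i$ for the members of that list. A mask and a stopping rule form a *masking procedure*, which is run as follows.

1. An analyst sees $y_1,\dots,y_m$ and chooses $\mathcal M_0\subseteq[m]$.
2. At step $t$, the stopping rule receives only the list $(z_i,y_i)_{i\in\mathcal M_t}$. If it returns decisions, they are final, and $d_i=0$ outside $\mathcal M_t$.
3. Otherwise the analyst sees $(z_i)_{i\notin\mathcal M_t}$ and chooses $\mathcal M_{t+1}\subsetneq\mathcal M_t$. An empty set ends the run without discoveries.

All maps are measurable, and the analyst may randomize. We also allow the mask and stopping rule to be drawn from a finite list by a public coin toss at the outset. The procedure is *valid at level $q$* if $dFDR\le q$ for every $m$, every fixed $\boldsymbol\mu\in\mathbb R^m$ and every analyst.

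ZDIRECT has size 2. It pairs $u=\Phi(z)$ with $0.5-u$ if $u\le0.5$, and with $1.5-u$ otherwise. Let $\mathcal A_t$ and $\mathcal R_t$ contain the indices in $\mathcal M_t$ whose z-value is, respectively, the candidate nearer to and farther from zero. Once $1+|\mathcal A_t|\le q|\mathcal R_t|$, it declares $\operatorname{sgn}(z_i)$ on $\mathcal R_t$. It is valid in our sense. Indeed, by (2.1), the nearer candidate has probability at least $1/2$ whenever the pair has the wrong sign, so Lemma 2 of Lei and Fithian (2018) applies conditionally on the masked values.

To measure power, let the $\mu_i$ be i.i.d. from a prior $G$. Let $f$ be the marginal density of $z$, and put

$$L(z)=\frac{f(z)}{\phi(z)}=\int e^{z\mu-\mu^2/2}\,dG(\mu),\qquad \ell^\pm(z)=P(\pm\mu\le0\mid z).$$

Thus $\ell^d(z)$ is the posterior probability that declaring the sign $d$ is an error, and the local false sign rate is $lfsr=\ell^+\wedge\ell^-$.

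A *separable rule* $r=(r^+,r^-)$ declares the sign $d$ with probability $r^d(z_i)$, where $r^++r^-\le1$. Set

$$N(r)=\mathbb E\sum_d r^d(z),\qquad \beta(r)=\mathbb E\sum_dr^d(z)\{1-\ell^d(z)\},\qquad \alpha_\infty(r)=\frac{\mathbb E\sum_dr^d(z)\ell^d(z)}{N(r)},$$

and define

$$\Pi_\infty(q)=\sup\Big\{\sum_j\omega_j\beta(r_j):\ \sum_j\omega_j\alpha_\infty(r_j)\le q\Big\}.\tag{2.2}$$

The supremum is over finite mixtures of separable rules with probability weights $\omega_j$.

The ODP maximizes the ETD subject to $dFDR\le q$ under $G$, and its $ETD/m$ tends to $\Pi_\infty(q)$. This is the directional version of a result of Nie and Wu (2023), who showed that mixtures are needed. A proof is included in Appendix A.

## 3. The largest power available to a mask of size $k$

Let $\mathcal E_k$ be the set of functions $a_0+\sum_{j=1}^{k-1}a_je^{s_j\mu}$ with arbitrary real $a_j$ and $s_j$. Define

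$$\ell_k^\pm(z)=\inf\big\{\mathbb E[Q(\mu)\mid z]:\ Q\in\mathcal E_k,\ Q(\mu)\ge\chi(\pm\mu)\text{ for all }\mu\big\}.\tag{3.1}$$

Then $\ell^\pm\le\ell_{k+1}^\pm\le\ell_k^\pm\le1$. Define $\alpha_k(r)$ by putting $\ell_k^d$ in place of $\ell^d$ in $\alpha_\infty(r)$. Define $\Pi_k(q)$ by putting $\alpha_k$ in place of $\alpha_\infty$ in (2.2), leaving $\beta$ unchanged. The function $\Pi_k(q)$ is concave in $q$ and nondecreasing in both $q$ and $k$.

**Theorem 3.1 (Exact power limit).** *Fix any prior $G$, any $q\in(0,1)$ and any $k\ge1$.*

*(i) For every masking procedure of size $k$ that is valid at level $q$, every analyst and every $m$,*

$$\mathbb E_G\left[\frac{\sum_{i\in\mathcal R}\ell_k^{d_i}(z_i)}{|\mathcal R|\vee1}\right]\le q.\tag{3.2}$$

*(ii) Every sequence of such procedures and analysts has $\limsup_{m\to\infty}ETD/m\le\Pi_k(q)$.*

*(iii) For every $\epsilon>0$, there are a valid level-$q$ procedure of size $k$ and an analyst with $\liminf_{m\to\infty}ETD/m\ge\Pi_k(q)-\epsilon$. The procedure is tuned to $G$, but is valid for all fixed means.*

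For $k=2$, every majorant of $\chi$ in $\mathcal E_2$ dominates a convex combination of $1$ and some $e^{-s\mu}$ with $s\ge0$. Hence

$$\ell_2^+(z)=\inf_{s\ge0}\mathbb E[e^{-s\mu}\mid z]=\inf_{x\le z}\frac{L(x)}{L(z)}.\tag{3.3}$$

A procedure that hides one bit must therefore pay, for each discovery, the Chernoff bound on its error probability.

The reason is that an analyst can select indices by their masked values. The stopping rule cannot then assume that indices with different masked values have similarly distributed means. For a single value $y$, the frequencies of the candidates determine only the ratios of the $k$ numbers $L(x)$, $x\in Z(y)$. The proof (Appendix A) finds the worst distribution compatible with those numbers by the classical Chebyshev–Markov–Stieltjes argument (Karlin and Studden, 1966). The matching procedure (Appendix B) replaces the count $|\mathcal A_t|$ by a sum of weights of both signs. Signed linear statistics were used for inference on local false sign rates by Ignatiadis and Wager (2022).

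### 3.1. How fast larger masks approach the ODP

Consider priors $G=w_0\delta_0+g(\mu)\,d\mu$, with $0\le w_0<1$, satisfying

**(G)** $g$ is bounded, positive and continuous, and $\log g(\mu)=-\mu^2/(2\sigma^2)+o(\mu^2)$ as $|\mu|\to\infty$, for some $\sigma\in(0,\infty]$.

This includes finite normal mixtures and, with $\sigma=\infty$, Laplace and Student densities. Put

$$v=\frac1{1+\sigma^{-2}},\qquad \eta_k=\pi\sqrt{\frac v{2k}},\qquad \rho(z)=\frac{g(0)\phi(z)}{f(z)},\qquad \kappa(r)=\frac{\mathbb E[(r^++r^-)(z)\rho(z)]}{N(r)}.$$

Here $\rho(z)$ is the density at zero of the continuous part of the posterior. Let $\kappa_*$ be the least value of $\sum_j\omega_j\kappa(r_j)$ among mixtures of two rules attaining $\Pi_\infty(q)$.

**Theorem 3.2 (Sharp loss).** *Assume (G) and let $k\to\infty$.*

*(i) $(\ell_k^\pm-\ell^\pm)/\eta_k\to\rho$, both pointwise and in $L^1(f)$.*

*(ii) If $0<q<\mathbb E[lfsr]$, then $\kappa_*$ and the left derivative $\Pi_\infty'(q-)$ are positive and finite, and*

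$$\Pi_\infty(q)-\Pi_k(q)=\{\Pi_\infty'(q-)\,\kappa_*+o(1)\}\ \pi\sqrt{\frac v{2k}}.$$

The condition on $q$ says that the ODP cannot afford to declare every sign. A strict gap persists without any tail assumption.

**Proposition 3.3.** *Suppose $G$ dominates a positive multiple of Lebesgue measure on a neighbourhood of zero, and $0<q<\mathbb E[lfsr]$. Then $\Pi_\infty(q)-\Pi_k(q)\ge c/k$ for all $k$, with $c=c(G,q)>0$. If also $G=w_0\delta_0+g(\mu)\,d\mu$ with $g$ bounded and compactly supported, the difference is of exact order $1/k$.*

These are proved in Appendices C and D. At $q=0.1$, Theorem 3.2 covers every prior in simulation setting (S2) of Leung (2022), with $\eta_k=\pi/(2\sqrt k)$. The lower bound in Proposition 3.3 covers setting (S1) as well.

## 4. A worked example

Let $G=N(0,1)$ and $a=|z|/\sqrt2$, so that $a$ is the absolute value of a standard normal. Declaring $\operatorname{sgn}(z)$ has error probability $\Phi(-a)$ and Chernoff bound $e^{-a^2/2}$. The opposite sign is worse on both counts.

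Among rules with $N(r)=2p$, the rule that declares $\operatorname{sgn}(z)$ when $a>t=\Phi^{-1}(1-p)$ therefore maximizes $\beta$ and minimizes both $\alpha_\infty$ and $\alpha_2$. It has

$$\beta=2p-p^2,\qquad \alpha_\infty=\frac p2,\qquad \alpha_2=\frac{\Phi(-\sqrt2t)}{\sqrt2\,p}.$$

We claim that, for $q\le1/4$,

$$\Pi_\infty(q)=4q(1-q),\qquad \Pi_2(q)=\frac{3q}{2\sqrt2}.$$

The first formula holds because $\beta=4\alpha_\infty(1-\alpha_\infty)$ is increasing and concave in $\alpha_\infty\le1/4$.

For the second, the inequality $\beta\le3\alpha_2/(2\sqrt2)$ is equivalent to $\Delta(p)=3\Phi(-\sqrt2t)-8p^2+4p^3\ge0$. We have

$$\Delta'(p)=6\sqrt\pi\,\phi(t)-16p+12p^2,\qquad \Delta'''(p)=24-\frac{6\sqrt\pi}{\phi(t)}\le24-6\sqrt2\,\pi<0.$$

So $\Delta'$ is concave and vanishes at $0$, and it can change sign only from positive to negative. Since $\Delta(0)=\Delta(1/2)=0$, the inequality follows. Mixing the rules $p=0$ and $p=1/2$ attains equality.

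At $q=0.1$, the limiting values of $ETD/m$ are as follows.

| Procedure | Limit |
|---|---|
| With probability $q$, declare every $\operatorname{sgn}(z_i)$ | $0.075$ |
| Supremum over masking procedures of size 2 | $0.106\ldots$ |
| Supremum over masking procedures of size $k\to\infty$ | $0.36-(1.17\ldots+o(1))/\sqrt k$ |
| ODP | $0.36$ |

The third row uses $\Pi_\infty'(0.1)=3.2$ and $\kappa_*=\phi(0)\Phi(-\sqrt2t)/p$ at $p=0.2$.

## 5. Discussion

Masking is often thought to lose power because the analyst must fit a model to incomplete data. The loss found here remains when there is nothing to fit. It comes from requiring the guarantee to survive every selection based on the masked values.

The proof of Theorem 3.1(i)–(ii) uses only that the dFDR is at most $q$ conditionally on the masked values. Those parts therefore also cover procedures that read all the data, provided they have this conditional guarantee. They do not cover arbitrary procedures with only an unconditional guarantee, or masks with infinitely many candidates, such as added Gaussian noise.

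Inequality (3.2) holds for every $m$, but the rates take $m\to\infty$ before $k\to\infty$. The procedures in Appendix B serve to show that the bound is exact. They are randomized, and their weights can be very large. The best choice of $k$ for a given $m$ remains open.

## Appendix A. Proof of Theorem 3.1(i) and (ii)

For a finite set $Z\subset\mathbb R$ and $x\in Z$, put

$$\gamma_x(a)=e^{xa}\quad(a\in\mathbb R),\qquad\gamma_x(-\infty)=\mathbf 1(x=\min Z),\qquad\gamma_x(\infty)=\mathbf 1(x=\max Z).$$

The next lemma gives one distribution that is unfavourable for all candidates and both signs at once.

**Lemma A.1.** *If $|Z|\le k$, there is a finitely supported positive measure $\nu$ on $[-\infty,\infty]$ such that, for every $z\in Z$,*

$$\sum_a\nu(a)\gamma_z(a)=L(z),\qquad \sum_{a:\,\pm a\le0}\nu(a)\gamma_z(a)\ge L(z)\ell_k^\pm(z).$$

*Proof.* If $|Z|=1$, use a point mass at zero. Otherwise let $\mathcal C$ be the convex cone generated by the vectors $\gamma(a)\in\mathbb R^Z$. When normalized to sum to one, these vectors form a compact set. So $\mathcal C$ is closed and contains $c=(L(x))_{x\in Z}$.

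Take the largest $t$ with $b=c-t\gamma(0)\in\mathcal C$. Write $b=\sum_{a\in S}\nu(a)\gamma(a)$ with $S$ finite and positive weights. By maximality, $0\notin S$. Setting $\nu(0)=t$ gives the required equalities.

The vector $b$ is not interior to $\mathcal C$. Hence some $u\ne0$ has $u\cdot\gamma(a)\ge0$ for all $a$, with equality on $S$. Let $n$ be the number of finite points of $S$. Obtain $T$ from $Z$ by deleting $\min Z$ if $-\infty\in S$, and $\max Z$ if $\infty\in S$. Then $u$ is supported on $T$, and $\sum_xu_xe^{x\mu}$ has $n$ double zeros. Thus $|T|\ge2n+1$.

Fix $z\in Z$ and let $\iota=\mathbf 1(z\notin T)$. Call the following points *knots*: zero, the finite points of $S$, and, if $\iota=1$, the infinite point that caused $z$ to be deleted. The weights $\nu(a)\gamma_z(a)$ vanish off the knots. If no knot is positive, the inequality for $\ell_k^+$ is therefore trivial.

Otherwise choose $T'\subseteq T$ with $2n+1$ elements, including $z$ if $z\in T$. Put

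$$Q(\mu)=c_0+\sum_{x\in T'}a_xe^{(x-z)\mu}\in\mathcal E_k,$$

where $c_0=1$ if $-\infty$ is a knot and $c_0=0$ otherwise. Choose the $a_x$ so that $Q=\chi$ at the finite knots and $Q'=0$ at the nonzero finite knots. The bound on zeros of exponential sums makes these $2n+1$ equations solvable. At an infinite knot, $Q=\chi$ holds in the limit.

We check that $Q\ge\chi$. The derivative $Q'$ is nonzero and has at most $2n+\iota$ terms, hence at most $2n+\iota-1$ zeros. It vanishes at $n$ knots. By Rolle's theorem, it also vanishes inside each of the $n+\iota-1$ gaps between consecutive knots at which $Q$ takes equal values. These are thus all its zeros, and they are simple. On the remaining gap, $Q$ decreases from $1$ to $0$. Following the signs of $Q'$ outward from this gap shows that the Rolle points are maxima and the nonzero finite knots are minima. Hence $Q\ge\chi$.

Write $e^{z\mu}Q(\mu)=\tilde u\cdot\gamma(\mu)$. By construction, $\tilde u\cdot\gamma(a)=\gamma_z(a)\chi(a)$ on $S\cup\{0\}$, including at infinite points. Therefore

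$$\sum_{a\le0}\nu(a)\gamma_z(a)=\tilde u\cdot c=L(z)\,\mathbb E[Q\mid z]\ge L(z)\ell_k^+(z).$$

The reflected argument, with the same $\nu$, handles $\ell_k^-$. ∎

*Proof of (i).* Suppose first that there is no initial coin toss. Fix $m$ and an analyst. Let $\psi(\boldsymbol\mu,\mathbf y)$ be the conditional dFDR given the masked values, computed from (2.1).

For each $\boldsymbol\mu$, we claim that $\psi(\boldsymbol\mu,\mathbf y)\le q$ almost surely. If not, some set $B=\{\mathbf y:\psi(\boldsymbol\mu,\mathbf y)\ge q+\epsilon\}$ has probability $p>0$. Form a larger problem from $J$ copies of $\boldsymbol\mu$. Let the analyst find the first block whose masked values lie in $B$ and run the original strategy on that block alone, choosing the empty set if there is none. The stopping rule sees only that block. The dFDR is thus at least $(q+\epsilon)\{1-(1-p)^J\}$, which exceeds $q$ for large $J$. This proves the claim.

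The laws of $\mathbf y$ under different means have the same null sets. So, for almost every $\mathbf y$, the bound holds for all rational $\boldsymbol\mu$. For a fixed sign pattern, $\psi$ is continuous in $\boldsymbol\mu$ by (2.1). The bound therefore extends to $[-\infty,\infty]^m$, with $P_a(z=x\mid y)\propto p_y(x)\gamma_x(a)$.

Fix such a $\mathbf y$, and let $\nu_i$ be given by Lemma A.1 for $Z(y_i)$. Draw independent pairs with

$$P(\mu_i=a,\ z_i=x)\propto\nu_i(a)\,p_{y_i}(x)\,\gamma_x(a).$$

Given $\mu_i$, the variable $z_i$ has the law (2.1), so the dFDR under this distribution is at most $q$. The marginal law of $z_i$ is proportional to $p_{y_i}(x)L(x)$, which is its law given $y_i$ under $G$. Given all the z-values, declaring $d_i$ is an error with probability at least $\ell_k^{d_i}(z_i)$. This proves (3.2) conditionally on $\mathbf y$, and we integrate over $\mathbf y$.

If pair $j$ is drawn with probability $\omega_j$, let $q_j$ be its worst-case dFDR. Concatenate nearly worst-case problems for the different pairs, and let the analyst use the block indicated by the coin. This shows that $\sum_j\omega_jq_j\le q$. Now apply the preceding argument to each pair at level $q_j$. ∎

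*Proof of (ii).* A supporting line of $\Pi_k$ at $q$ gives $b,\lambda\ge0$ with $b+\lambda q=\Pi_k(q)$ and $\beta(r)\le b+\lambda\alpha_k(r)$ for all $r$.

Let $X^d(z)=(1,\ell_k^d(z),1-\ell^d(z))$, and let $K$ be the closure of $\{\mathbb E\sum_dr^dX^d\}$ as $r$ varies. This convex set has support function

$$h(u)=\mathbb E\max(0,\ u\cdot X^+,\ u\cdot X^-).$$

For any decisions, $W=m^{-1}\sum_{i\in\mathcal R}X^{d_i}(z_i)$ satisfies $u\cdot W\le h_m(u)$, where $h_m$ is the empirical version of $h$. The $h_m$ are uniformly Lipschitz, so almost surely they converge to $h$ uniformly on the unit sphere. Thus $\operatorname{dist}(W,K)\to0$, uniformly over decisions.

On $K$ we have $w_3\le b+\lambda w_2/w_1$. Use uniform continuity when $W_1\ge\epsilon$, and $W_3\le W_1$ otherwise. This gives

$$ETD/m=\mathbb EW_3\le b+\lambda\,\mathbb E[W_2/W_1]+\epsilon+o(1).$$

By (3.2), $\mathbb E[W_2/W_1]\le q$, and (ii) follows. ∎

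With $\ell$ in place of $\ell_k$, the same argument bounds the ODP by $\Pi_\infty(q)$. Conversely, under $G$ a separable rule has $dFDR=\alpha_\infty(r)P(\mathcal R\ne\emptyset)$ and $ETD=m\beta(r)$. This proves the limit stated after (2.2).

## Appendix B. Proof of Theorem 3.1(iii)

**Lemma B.1.** *Given a mask, suppose $D(z,y)\in\{-1,0,1\}$ and $A(z,y)\in[-B,B]$ satisfy*

$$\mathbb E_\mu[A\mid y]\ge P_\mu(D\ne0,\ D\mu\le0\mid y)\quad\text{a.s., for every }\mu.\tag{B.1}$$

*For $q'\ge0$ and $\epsilon\in(0,1)$, consider the rule that stops at a set $\mathcal M$ of size $n$, with $d_i=D_i$, when*

$$\sum_{i\in\mathcal M}A_i+(2B+1)\sqrt{\frac n2\log\frac{n(n+1)}\epsilon}\ \le\ q'\sum_{i\in\mathcal M}|D_i|.\tag{B.2}$$

*This procedure is valid at level $q'+\epsilon$.*

*Proof.* Condition on $\mathbf y$ and on the analyst's randomization. Let the analyst proceed as if the rule never stopped. Call a set *bad* if its number of erroneous $D_i$ exceeds the left side of (B.2). By (B.1) and Hoeffding's inequality, a fixed set $S$ of size $n$ is bad with probability at most $\epsilon/\{n(n+1)\}$.

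Whether the analyst visits $S$ is determined by $(z_i)_{i\notin S}$, so it is independent of whether $S$ is bad. At most one set of each size is visited. Summing over $n$, a bad set is visited with probability at most $\epsilon$. Outside that event, the proportion of false discoveries is at most $q'$. ∎

Fix a rule $r$ with $N(r)>0$ and a small $\epsilon>0$. Each function $z\mapsto\mathbb E[Q\mid z]$ is continuous. By Lindelöf's theorem, the infimum in (3.1) can be taken over one countable family for all $z$; in particular, $\ell_k^\pm$ is measurable. By monotone convergence, finite subfamilies containing $Q\equiv1$ approximate it in $L^1(f)$.

We can therefore truncate $r$ to a rule $\tilde r$ with bounded support, and measurably choose majorants $Q_{x,d}\in\mathcal E_k$ of $\chi(d\,\cdot)$ from a finite family, so that

$$\beta(\tilde r)\ge\beta(r)-\epsilon,\qquad \mathbb E\sum_d\tilde r^d(z)Q_{z,d}(\mu)\le\{\alpha_k(r)+\epsilon\}N(\tilde r),\qquad N(\tilde r)>0.$$

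Write $Q_{x,d}(\mu)=\sum_sa_s(x,d)e^{s\mu}$, where $s$ ranges over $\{0\}\cup\mathcal S$ and $\mathcal S$ is a finite set of nonzero numbers. Put $\theta_0=1-\epsilon$ and $\theta_s=\epsilon/|\mathcal S|$ for $s\in\mathcal S$.

Given $z$, for each pair $(s,d)$, let the mask output $y=(z-s,d)$ with probability

$$\theta_s\,\tilde r^d(z-s)\,\mathbf 1\{s=0\text{ or }a_s(z-s,d)\ne0\}.$$

With the remaining probability it outputs $(z,0)$, and then $A=D=0$. This mask has size $k$. When $y=(x,d)$ with $d\ne0$, and $z=x+s$, set

$$D=d\,\mathbf 1(s=0),\qquad A=\frac{\theta_0\,\phi(x)}{\theta_s\,\phi(x+s)}\,a_s(x,d).$$

The weight $A$ is bounded. Under the mean $\mu$, an allowed triple $(x,d,s)$ has density $\theta_s\tilde r^d(x)\phi(x+s-\mu)$. Multiplying by $A$ and summing over $s$ gives

$$\theta_0\,\tilde r^d(x)\,\phi(x-\mu)\,Q_{x,d}(\mu).$$

Doing the same with the error indicator gives this expression with $\chi(d\mu)$ in place of $Q_{x,d}(\mu)$. Hence (B.1) holds. Under $G$, we also get $\mathbb EA\le\{\alpha_k(r)+\epsilon\}\mathbb E|D|$.

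Take $q'=\alpha_k(r)+2\epsilon$ in Lemma B.1, and let the analyst choose $\mathcal M_0=[m]$. By the law of large numbers, (B.2) holds at the first step with probability tending to one. The procedure thus has level $\alpha_k(r)+3\epsilon$, and $\liminf ETD/m\ge\theta_0\beta(\tilde r)\ge\beta(r)-2\epsilon$.

Finally, apply this to each component of a nearly optimal mixture for $\Pi_k(q-3\epsilon)$, making no discoveries for components with $N(r)=0$. The result follows because $\Pi_k$ is continuous at $q$. ∎

## Appendix C. Proof of Theorem 3.2(i)

By reflection, it suffices to treat $\ell_k^+$. Write $g_z(\mu)=\phi(z-\mu)g(\mu)/f(z)$. Then $g_z(0)=\rho(z)$ and $\log g_z(\mu)=-\mu^2/(2v)+o(\mu^2)$.

The first lemma reduces free exponents to polynomials. It uses standard ideas from the theory of Chebyshev systems and from Descartes' rule of signs.

**Lemma C.1.** *Every nonnegative $Q\in\mathcal E_k$ is a positive mixture of functions $p(\mu)^2e^{s\mu}$, where $p$ is a real polynomial of degree at most $(k-1)/2$.*

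*Proof.* The nonnegative sums with a fixed finite set of exponents form a closed cone containing no line. It suffices to treat an extreme element $P$ of this cone.

Suppose $P$ has $j$ nonzero terms. Its real zeros have even multiplicities, with total $2n\le j-1$. If $2n<j-1$, some sum $\tilde P$ with the same $j$ exponents has these zeros and is not proportional to $P$. The ratio $\tilde P/P$ is bounded, so $P\pm\epsilon\tilde P\ge0$ for small $\epsilon$. This contradicts extremality. Hence $2n=j-1$, and $P=p^2H$ with $\deg p=n$ and $H>0$.

Now suppose $F(\mu)=\int e^{s\mu}d\zeta(s)$, where $\zeta$ is a compactly supported signed measure with $b$ sign changes, and suppose $F(a)=0$. Put $S(s)=\int_{(-\infty,s]}e^{at}d\zeta(t)$. Integration by parts gives

$$\frac{F(\mu)}{\mu-a}=-\int e^{s\mu}e^{-as}S(s)\,ds.$$

The function $S$ starts and ends at zero and has $b+1$ monotone pieces. It therefore has at most $b-1$ sign changes.

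The measure representing $P$ has at most $2n$ sign changes. After dividing out the $2n$ zeros, we find that $H$ is represented by a measure of one sign, which must be positive. ∎

**Lemma C.2.** *Let $u>0$ and $F(\mu)=Q(\mu)e^{-\mu^2/(2u)}$, with $0\le Q\in\mathcal E_k$. Then*

$$\Big|\int F(\mu)e^{i\xi\mu}d\mu\Big|\le\exp\Big\{-\tfrac12\big(\sqrt u\,|\xi|-\sqrt{2k}\big)_+^2\Big\}\int F.$$

*Proof.* By Lemma C.1 and an affine change of variable, it suffices to consider $u=1$ and $F=p^2\phi$, with $\deg p=n\le k/2$.

Let $\|\cdot\|$ be the norm of $L^2(\phi)$. Expansion in Hermite polynomials gives $\|p'\|\le\sqrt n\|p\|$. Taylor's formula then gives $\|p(\cdot+iy)\|\le e^{y\sqrt n}\|p\|$ for $y\ge0$. For $\xi\ge0$, shifting the contour by $iy$ yields

$$\Big|\int p(x)^2e^{i\xi x}\phi(x)\,dx\Big|\le e^{-\xi y+y^2/2+2y\sqrt n}\,\|p\|^2.$$

Take $y=(\xi-2\sqrt n)_+$. Negative $\xi$ follows by conjugation. ∎

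**Lower bound.** We compare an integral with a lattice sum, as in the classical proof that Beurling's majorant is optimal (see Vaaler, 1985).

Fix $z$, $u<v$ and $\epsilon\in(0,1)$, and let $w(\mu)=e^{-\mu^2/(2u)}$. The ratio $g_z/w$ is continuous, positive and tends to infinity, so it is at least some $c>0$. For a sufficiently large fixed $K$,

$$T(\mu)=(1-\epsilon)\rho(z)\Big(\frac{\sin K\mu}{K\mu}\Big)^2\le\frac{g_z(\mu)}{w(\mu)}\quad\text{for all }\mu.$$

In (3.1), we may restrict to majorants with $\mathbb E[Q\mid z]\le1$. These satisfy $\int Qw\le1/c$.

Define $h$ by $2\pi/h=(1+\epsilon)\sqrt{2k/u}$. The function $T$ is a positive mixture of $e^{i\omega\mu}$ with $|\omega|\le2K$. By Lemma C.2, the Fourier transform of $QwT$ at $2\pi l/h$, for integers $l\ne0$, has modulus at most

$$\frac{T(0)}c\exp\Big\{-\tfrac12\big(|l|\epsilon\sqrt{2k}-2K\sqrt u\big)_+^2\Big\}.$$

The sum of these bounds is $o(h)$, uniformly in $Q$. Poisson summation, the inequality $Q\ge\chi$ and the trapezoidal rule now give

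$$\int QwT\ \ge\ h\sum_{j\le0}(wT)(jh)-o(h)\ =\ \int\chi wT+\frac h2T(0)-o(h).$$

Since $\mathbb E[Q\mid z]-\ell^+(z)\ge\int(Q-\chi)wT$, we obtain

$$\ell_k^+(z)-\ell^+(z)\ge\Big\{\frac{1-\epsilon}{1+\epsilon}\,\rho(z)-o(1)\Big\}\,\pi\sqrt{\frac u{2k}}.$$

Let $k\to\infty$, and then $u\uparrow v$ and $\epsilon\downarrow0$.

**Upper bound.** Polynomial majorants $P$ of degree at most $k-1$ also bound (3.1). Indeed, $P((e^{\epsilon\mu}-1)/\epsilon)$ is a majorant in $\mathcal E_k$, and its posterior mean tends to that of $P$ as $\epsilon\downarrow0$ by dominated convergence.

Let $n$ be the largest odd integer with $2n-1\le k$. Take as nodes the zeros of the monic Hermite polynomial $H_n$ for the weight $\phi$; one of them is $0$. Let $P_n$ be the polynomial of degree at most $2n-2$ that equals $\chi$ at the nodes and has zero derivative at the nonzero nodes. The zero count in Lemma A.1 shows that $D_n=P_n-\chi\ge0$.

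Gauss quadrature and symmetry give $\int D_n\phi=\lambda_n/2$, where the central quadrature weight is

$$\lambda_n=\frac{n!}{H_n'(0)^2}=\frac{(n-1)!!}{n!!}\sim\sqrt{\frac\pi{2n}}.$$

We show that the probability density $2D_n\phi/\lambda_n$ concentrates at zero. Put $l(x)=H_n(x)/\{xH_n'(0)\}$. Uniqueness of interpolation gives $P_n(x)+P_n(-x)-1=l(x)^2$, so $D_n\le l^2$. Since $\int x^2l^2\phi=\lambda_n$, the region $|x|>\sqrt n$ contributes at most $\lambda_n/n$ to $\int D_n\phi$.

For the rest, the function $\Psi(x)=xl(x)e^{-x^2/4}$ solves

$$\Psi''+(n+\tfrac12-x^2/4)\Psi=0,\qquad\Psi(0)=0,\quad\Psi'(0)=1.$$

The quantity $\Psi'^2+(n+\frac12-x^2/4)\Psi^2$ decreases with $|x|$. Hence $l^2\phi\le1/(nx^2)$ for $|x|\le\sqrt n$. The region $\epsilon<|x|\le\sqrt n$ thus contributes at most $2/(n\epsilon)=o(\lambda_n)$, which proves concentration.

For $u>v$, the function $g_z(\sqrt u\,x)/\phi(x)$ is bounded and continuous. The atom at zero causes no excess, because $P_n(0)=1$. Therefore

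$$\ell_k^+(z)-\ell^+(z)\le\int D_n(\mu/\sqrt u)\,g_z(\mu)\,d\mu\sim\frac{\sqrt u\,\lambda_n\,\rho(z)}{2\phi(0)}\sim\rho(z)\,\pi\sqrt{\frac u{2k}}.$$

Letting $u\downarrow v$ completes the proof of pointwise convergence.

**Convergence in $L^1(f)$.** A rescaling of Beurling's function (Vaaler, 1985) is an entire function $b$ of exponential type $1$ with $\chi\le b\le2$ on $\mathbb R$, $b(0)=1$ and $\int(b-\chi)=\pi$. By Bernstein's inequality, all its derivatives are bounded by $2$ on $\mathbb R$.

Let $J$ be the largest even integer below $k$. Add $2x^J/J!$ to the Taylor polynomial of $b$ of degree $J-1$. The resulting polynomial $P$ satisfies

$$P(0)=1,\qquad b(x)\le P(x)\le b(x)+4x^J/J!.\tag{C.1}$$

Use the majorant $P(\tau\mu)$ with $\tau=\sqrt k/30$. For $|z|\le\sqrt k$, we have $\int\mu^J\phi(z-\mu)\,d\mu\le(2\sqrt k)^J$. Since $J!\ge(J/e)^J$, for large $k$,

$$f(z)\{\ell_k^+(z)-\ell^+(z)\}\le\|g\|_\infty\Big\{\frac1\tau\int(b-\chi)(x)\,\phi(z-x/\tau)\,dx+2^{2-J}\Big\}.$$

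For $|z|>\sqrt k$, the left side is at most $\phi(z)$. To see this, use $Q=e^{-z\mu}$ when $z>0$ and $Q=1$ when $z<0$.

After division by $\eta_k$, these bounds converge pointwise and in $L^1(dz)$ to a multiple of $\phi$. The generalized dominated convergence theorem finishes the proof. ∎

## Appendix D. Proofs of Theorem 3.2(ii) and Proposition 3.3

*Proof of Theorem 3.2(ii).* For fixed component rules, the optimization defining $\Pi_k$ is a linear program with two constraints on nonnegative weights. Mixtures of two rules therefore suffice.

The set of rules is weak-* sequentially compact. The functionals $N$ and $\beta$ are continuous. The functionals $\alpha_\infty$ and $\kappa$ are continuous where $N>0$ and lower semicontinuous everywhere. Hence $\Pi_\infty(q)$ and $\kappa_*$ are attained. Since $\Pi_\infty(q)>0$ and $\rho$ is positive and integrable, $0<\kappa_*<\infty$.

Only rules that always declare a best sign attain $\Pi_\infty(1)$, and they have $\alpha_\infty=\mathbb E[lfsr]>q$. So $\Pi_\infty(q)<\Pi_\infty(1)$, and concavity gives $0<\Pi_\infty'(q-)<\infty$.

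To bound the loss from above, fix $t\in(0,q)$ and $\epsilon>0$, and put $\theta=\eta_k(\kappa_*+\epsilon)/t$. Use a mixture attaining $\kappa_*$ with probability $1-\theta$, and a mixture attaining $\Pi_\infty(q-t)$ with probability $\theta$. By part (i), the average of $\alpha_k$ is at most

$$q+\eta_k\kappa_*-\theta t+o(\eta_k),$$

which is below $q$ for large $k$. The loss is thus at most $\theta\{\Pi_\infty(q)-\Pi_\infty(q-t)\}$. Letting $t,\epsilon\downarrow0$ gives the required upper bound. In particular, $\Pi_k(q)\to\Pi_\infty(q)$.

For the reverse bound, take feasible two-rule mixtures within $\eta_k^2$ of $\Pi_k(q)$. Every subsequence has a further subsequence that converges, and its limit attains $\Pi_\infty(q)$. If a component $r_k$ converges to $r$ with $N(r)>0$, the $L^1$ convergence in part (i) gives

$$\{\alpha_k(r_k)-\alpha_\infty(r_k)\}/\eta_k\to\kappa(r).$$

For any other component, this ratio is nonnegative. The average of $\alpha_\infty$ is therefore at most $q-\{\kappa_*-o(1)\}\eta_k$. Consequently

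$$\Pi_k(q)\le\Pi_\infty\big(q-\{\kappa_*-o(1)\}\eta_k\big)+\eta_k^2,$$

which gives the matching bound. ∎

*Proof of Proposition 3.3.* We use the inequality of Borwein and Erdélyi (1996) in the following slightly weakened form. For $Q\in\mathcal E_k$, $x\in\mathbb R$ and $t>0$,

$$|Q'(x)|\le\frac{2k}t\max_{[x-t,\,x+t]}|Q|.$$

Suppose $G$ dominates $c_0$ times Lebesgue measure on $[-a,a]$. Let $\chi\le Q\in\mathcal E_k$ and $I=\int_{-a}^a(Q-\chi)$. We claim that $I\ge a/(1088k)$, and we may assume $I\le a/k$.

Let $x$ maximize $(a-|\mu|)Q(\mu)$ on $[-a,a]$, and put $t=a-|x|>0$. Within distance $t/2$ of $x$, we have $Q\le2Q(x)$. Within distance $t/4$, we thus have $|Q'|\le16kQ(x)/t$. So $Q\ge Q(x)/2$ on an interval of length $t/(16k)$, and $I\le a/k$ forces $tQ(x)\le34a$.

It follows that $Q\le68$ on $[-a/2,a/2]$, and that $|Q'|\le544k/a$ on $[-a/4,a/4]$. Since $Q(0)\ge1$, integrating over $[0,a/(544k)]$ proves the claim. With its reflection, it gives

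$$\ell_k^\pm(z)-\ell^\pm(z)\ge\frac{\rho_0(z)}k,\qquad\rho_0(z)=\frac{c_0\,a\,\phi(|z|+a)}{1088\,f(z)}>0.$$

If $\Pi_k(q)$ does not tend to $\Pi_\infty(q)$, the lower bound follows from monotonicity in $k$. Otherwise, apply the compactness and reverse-bound arguments above, with $1/k$ and $\rho_0$ in place of $\eta_k$ and $\rho$. They need only a lower bound on $\ell_k^\pm-\ell^\pm$, and they give $\liminf k\{\Pi_\infty(q)-\Pi_k(q)\}>0$. Monotonicity extends the bound to all $k$.

Finally, suppose $g$ is bounded and supported in $[-R,R]$. Use $P(\pm\tau\mu)$ from (C.1), with $\tau=k/(15R)$. For large $k$,

$$\mathbb E[\ell_k^\pm-\ell^\pm]\le\pi\|g\|_\infty/\tau+2^{2-J}=O(1/k).$$

The mixing argument above, with $\theta$ a sufficiently large multiple of $1/k$, bounds the loss by $O(1/k)$. ∎

## References

Benjamini, Y. and Yekutieli, D. (2005). "False discovery rate–adjusted multiple confidence intervals for selected parameters." *Journal of the American Statistical Association*, 100: 71–81.

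Borwein, P. and Erdélyi, T. (1996). "A sharp Bernstein-type inequality for exponential sums." *Journal für die reine und angewandte Mathematik*, 476: 127–141.

Chakraborty, A., Lee, J., and Katsevich, E. (2026). "Power of masking methods for adaptive testing in a multivariate normal means problem." arXiv:2601.07764.

Chao, P. and Fithian, W. (2021). "AdaPT-GMM: Powerful and robust covariate-assisted multiple testing." arXiv:2106.15812.

Duan, B., Ramdas, A., and Wasserman, L. (2020). "Familywise error rate control by interactive unmasking." *International Conference on Machine Learning*, 2720–2729.

Heller, R. and Rosset, S. (2021). "Optimal control of false discovery criteria in the two-group model." *Journal of the Royal Statistical Society B*, 83: 133–155.

Ignatiadis, N. and Wager, S. (2022). "Confidence intervals for nonparametric empirical Bayes analysis." *Journal of the American Statistical Association*, 117. arXiv:1902.02774.

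Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Lei, L. and Fithian, W. (2018). "AdaPT: an interactive procedure for multiple testing with side information." *Journal of the Royal Statistical Society B*, 80: 649–679.

Lei, L., Ramdas, A., and Fithian, W. (2021). "A general interactive framework for false discovery rate control under structural constraints." *Biometrika*, 108: 253–267.

Leung, D. (2022). "Z-value directional false discovery rate control with data masking." Preprint.

Leung, D. and Tran, N. (2024). "Adaptive procedures for directional false discovery rate control." *Electronic Journal of Statistics*, 18. arXiv:2201.05828.

Nie, Y. and Wu, Y. (2023). "Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle." arXiv:2302.06809.

Spector, A. and Fithian, W. (2022). "Asymptotically optimal knockoff statistics via the masked likelihood ratio." arXiv:2212.08766.

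Stephens, M. (2017). "False discovery rates: a new deal." *Biostatistics*, 18: 275–294.

Vaaler, J. D. (1985). "Some extremal functions in Fourier analysis." *Bulletin of the American Mathematical Society*, 12: 183–216.
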